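# SHARP BOUNDS RELATING BACKWARD ERROR AND CONDITIONING IN GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paige and Strakoš [*SIAM J. Sci. Comput.*, 23 (2002), pp. 1898–1923] bounded the product of the normwise relative backward error $\beta_k$ of the $k$th GMRES iterate and the condition number $\kappa_k$ of the column scaled matrix $[r_0,AV_k]$. Their upper bound needs a nondegeneracy assumption, and it contains a ratio of singular values which is not known in advance and can make the bound arbitrarily large. We give a bound free of both. In exact arithmetic it holds for every real nonsingular $A$, every column scaling, and every step before termination.

For a zero initial approximation and scaling by $\|b\|$ and $\|A\|$, it implies $\kappa_k\beta_k\le\{2+2k\beta_k\chi^2\}^{1/2}$. Here $\chi$ is an explicit function of $A$ lying between $\{\kappa(A)/2\}^{1/2}$ and $\kappa(A)$. Conversely, every $A$ with $\chi>2$ has a right-hand side for which $\kappa_1\beta_1\ge(\chi^2-4)^{1/2}/3$. The worst case over the first $k$ steps is thus determined for each such matrix to within a factor $O(\sqrt k)$, and this factor cannot be removed in general.

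We also prove a counterpart for the loss of orthogonality in modified Gram–Schmidt GMRES with unit roundoff $\epsilon$. It holds until orthogonality is lost, provided $n^2\epsilon\chi^2$ is small. A floating point example shows that the factor $\chi$ is needed there too. This disproves the hypothesis that loss of orthogonality times backward error is of order $\epsilon$ at every step.

**Key words.** GMRES, MINRES, backward error, condition number, modified Gram–Schmidt, loss of orthogonality

## 1. Introduction

Let $Ax=b$ be a linear system with a real nonsingular $n$ by $n$ matrix $A$ and $b\ne0$. Starting from $x_0$, with $r_0=b-Ax_0$, the GMRES method [18] chooses $x_k=x_0+V_ky_k$ to minimize the norm of $r_k=b-Ax_k$. The columns of $V_k$ are the Arnoldi basis of the Krylov subspace $\mathcal K_k=\operatorname{span}\{r_0,\dots,A^{k-1}r_0\}$. For a scalar $\gamma>0$ and a positive diagonal matrix $D_k$ write

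$$
\beta_k\equiv\beta(x_k)\equiv\frac{\|r_k\|}{\|b\|+\|A\|\,\|x_k\|},\qquad C_k\equiv[\gamma r_0,\,AV_kD_k],\qquad \kappa_k\equiv\kappa(C_k). \tag{1.1}
$$

The backward error $\beta_k$ measures convergence. The condition number $\kappa_k$ controls the loss of orthogonality when the basis is computed by modified Gram–Schmidt (MGS) orthogonalization [1, 9].

Paige and Strakoš connected the two through their theory of scaled total least squares [16]. Put $\sigma_1=\|C_k\|$ and $\delta_k=\sigma_{k+1}(C_k)/\sigma_k(AV_kD_k)$. Assuming that $r_0$ is not orthogonal to the left singular subspace for the smallest singular value of $AV_kD_k$, they proved [17, Theorem 5.1]

$$
\sigma_1\frac{\{\gamma^{-2}+\|D_k^{-1}y_k\|^2\}^{1/2}}{\|b\|+\|A\|\,\|x_k\|}
\le\kappa_k\beta_k\le
\sigma_1\frac{\{\gamma^{-2}+(1-\delta_k^2)^{-1}\|D_k^{-1}y_k\|^2\}^{1/2}}{\|b\|+\|A\|\,\|x_k\|}. \tag{1.2}
$$

Their results and ours are easiest to read for the *norm scaling*, by which we mean

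$$
x_0=0,\qquad\gamma=\|b\|^{-1},\qquad D_k=\|A\|^{-1}I. \tag{1.3}
$$

Then (1.2) gives $\kappa_k\beta_k=O(1)$ whenever $\delta_k\ll1$. This, together with experiments, led to the hypothesis [17, sections 5 and 8] that in MGS GMRES the loss of orthogonality times the backward error stays at roundoff level throughout the iteration. The product is also displayed in the recent survey [3, section 3.3].

The difficulty is that $\delta_k$ involves the very singular value being estimated, and it can be arbitrarily close to 1. Later analyses choose the scaling so as to make $\delta_k$ small. In this way Paige, Rozložník, and Strakoš [15] proved backward stability of MGS GMRES when $\sigma_n(A)\gg n^2\epsilon\|A\|_F$. For related uses of scaling, and for extensions of the stability analysis, see [13, 8, 4]. Such results describe the end of the iteration well. For the earlier steps, the best a priori bound we know comes from combining (1.2) with $\sigma_k(AV_k)\ge\sigma_n(A)$. With (1.3) it reads

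$$
\kappa_k\beta_k\le\sqrt2\,\{1+\beta_k^2\kappa(A)^2\}^{1/2}. \tag{1.4}
$$

This allows anything between $O(1)$ and $O(\kappa(A))$. Work on singular systems [2, 14] shows that $AV_k$ can become ill-conditioned while the residual is large, but it does not determine the size of the product for a given $A$.

We show that the worst case is governed by the number $\chi=\chi(A)$ defined by

$$
\frac1{\chi^2}\equiv\min_{\|v\|=1}\left\{\frac{\|Av\|^2}{\|A\|^2}+\frac{|v^TAv|}{\|A\|}\right\}. \tag{1.5}
$$

In simplified form, for exact arithmetic and the norm scaling, our results are

$$
\kappa_k\beta_k\le\sqrt2\,\{1+k\beta_k\chi^2\}^{1/2}\quad\text{for all } b \text{ and } k \text{ with } r_k\neq 0, \tag{1.6}
$$

$$
\kappa_1\beta_1\ge\tfrac13(\chi^2-4)^{1/2}\quad\text{for some } b,\text{ whenever }\chi>2. \tag{1.7}
$$

Both statements concern the same, arbitrary, matrix. Since $\chi^2\ge\kappa(A)/2$, the relation $\kappa_k\beta_k=O(1)$ fails for some right-hand side for *every* ill-conditioned $A$. On the other hand, $\chi$ is often far below $\kappa(A)$. For symmetric positive definite $A$, for example, we lower the worst case bound from order $\kappa(A)$ to order $1+\{\kappa(A)/k\}^{1/2}$.

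The full theorem covers all scalings and replaces $\chi$ by a function which gives the worst case at each level of the backward error. It needs neither $\delta_k$ nor the assumption behind (1.2). It is not smaller than the upper bound in (1.2) for every individual problem, so when $\delta_k$ is known one may take the lesser of the two.

Section 2 records what we need about GMRES, and section 3 proves the basic estimate. Section 4 gives an example showing that the factor $k$ in (1.6) is necessary. The main result, Theorem 5.1, and its converse are in section 5. Section 6 treats other scalings and special matrices. Section 7 contains the finite precision theorem and the counterexample, and section 8 concludes.

All data are real, and arithmetic is exact except in section 7. We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $X$, $\sigma_i(X)$ is its $i$th largest singular value, $\kappa(X)$ is the ratio of its extreme singular values, and $X^\dagger$ is its pseudoinverse. The columns of $I$ are $e_1,e_2,\dots$.

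## 2. The GMRES least squares problem

Suppose $k\ge1$ and $r_k\ne0$. Then the Arnoldi process has not broken down, and

$$
[r_0,AV_k]=V_{k+1}R,\qquad R=[\rho_0e_1,H],\qquad V_{k+1}^TV_{k+1}=I,\qquad\rho_0=\|r_0\|. \tag{2.1}
$$

Here $H$ is a $k+1$ by $k$ upper Hessenberg matrix, and $R$ is upper triangular and nonsingular. The vector $y_k$ minimizes $\|\rho_0e_1-Hy\|$. Let $J$ consist of the first $k$ columns of $I_{k+1}$, so that $V_k=V_{k+1}J$.

We state the next lemma for any triangular matrix, because it will also be applied to computed quantities.

**LEMMA 2.1.** *Let $R=[\rho_0e_1,H]$ be a nonsingular upper triangular matrix of order $k+1$. Put $y=H^\dagger\rho_0e_1$ and $s=\rho_0e_1-Hy$. Let $s'$ be the corresponding residual for the leading block of $R$ of order $k$, with $s'=\rho_0$ if $k=1$. Then*

$$
R^{-1}=\frac1{\|s\|^2}\begin{bmatrix}1\\-y\end{bmatrix}s^T+\begin{bmatrix}0\\H^\dagger\end{bmatrix},\qquad H^\dagger s=0, \tag{2.2}
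$$

$$
t\equiv\operatorname{tr}(H^\dagger J)=\frac{s^TJy}{\|s\|^2},\qquad |t|\le\frac{\|y\|}{\|s'\|}\le\frac{\|y\|}{\|s\|}. \tag{2.3}
$$

*Proof.* The vector $s$ spans the orthogonal complement of the range of $H$. Hence $H^\dagger s=0$, and $R$ times the right side of (2.2) is $ss^T/\|s\|^2+HH^\dagger=I$.

The $(j+1,j)$ element of $R^{-1}$ is zero, so $(H^\dagger)_{jj}=y_js_j/\|s\|^2$. Summing over $j$ gives the formula for $t$. Finally, $s^TJ/\|s\|^2$ is the first row of the inverse of the leading block of $R$. By (2.2) for that block, its norm is $1/\|s'\|$, and this is at most $1/\|s\|$. $\square$

Formula (2.2) is the classical expression for a partitioned pseudoinverse; see [13] for its use with GMRES. In GMRES we have $y=y_k$, $r_k=V_{k+1}s$, and $\|s'\|=\|r_{k-1}\|$. The number $t$ is then the sum of the reciprocals of the harmonic Ritz values, which are the zeros of the residual polynomial [7].

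## 3. Bounds for the Hessenberg matrix

By (2.3), a modest iterate forces a certain trace to be modest. To turn this into a bound on $\|H^\dagger\|$, define

$$
M\equiv\|A\|A^{-1},\qquad\phi(z)\equiv\max\{\|Mf\|^2:\ \|f\|=1,\ |f^TMf|\le z\}. \tag{3.1}
$$

The function $\phi$ is defined whenever the constraint can be met. This includes all $z\ge1$, since $\sigma_n(M)=1$. It is nondecreasing and at most $\kappa(A)^2$. The pairs $(f^TMf,\|Mf\|^2)$ form the real version of the Davis–Wielandt shell of $M$ [5].

The following lemma is a form of the rank-one decomposition of Sturm and Zhang [19]. We include the short proof.

**LEMMA 3.1.** *If $Y$ has $n$ rows and $\|Y\|_F=1$, there is a unit vector $f$ with $f^TMf=\operatorname{tr}(Y^TMY)$ and $\|Mf\|\ge\|MY\|_F$.*

*Proof.* Put $a=\operatorname{tr}(Y^TMY)$. The matrix $G=Y^T(M-aI)Y$ has zero trace, so by continuity $q^TGq=0$ for some unit vector $q$. The compression of $G$ to $q^\perp$ again has zero trace. By induction there is an orthogonal $Q$ for which $Q^TGQ$ has zero diagonal.

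The columns $g_i$ of $YQ$ then satisfy

$$
g_i^TMg_i=a\|g_i\|^2,\qquad\sum_i\|g_i\|^2=1,\qquad\sum_i\|Mg_i\|^2=\|MY\|_F^2 .
$$

Some nonzero $g_i$ therefore has $\|Mg_i\|\ge\|MY\|_F\|g_i\|$, and we normalize it. $\square$

**THEOREM 3.2.** *Let $A$ be nonsingular and $r_k\ne0$, and put*

$$
z_k\equiv\frac{\|A\|\,\|y_k\|}{k\,\|r_{k-1}\|}.
$$

*Then $\phi(z_k)$ is defined and $\|A\|^2\|H^\dagger\|_F^2\le k\phi(z_k)$. Consequently*

$$
\|A\|^2\|H^\dagger\|^2\le\psi_k\equiv\min\{k\phi(z_k),\ \kappa(A)^2\}. \tag{3.2}
$$

*Proof.* Take $Y=AV_kH^\dagger/\sqrt k=V_{k+1}HH^\dagger/\sqrt k$. Since $HH^\dagger$ is an orthogonal projector of rank $k$, we have $\|Y\|_F=1$. Also $MY=\|A\|V_kH^\dagger/\sqrt k$, and so

$$
\|MY\|_F^2=\frac{\|A\|^2\|H^\dagger\|_F^2}{k},\qquad
\operatorname{tr}(Y^TMY)=\frac{\|A\|}{k}\operatorname{tr}(HH^\dagger JH^\dagger)=\frac{\|A\|\,t}{k}. \tag{3.3}
$$

By (2.3) the trace has modulus at most $z_k$. The vector supplied by Lemma 3.1 is therefore admissible for $\phi(z_k)$, which proves the first assertion. The other bound in (3.2) is $\sigma_k(AV_k)\ge\sigma_n(A)$. $\square$

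We next relate $\phi$ to $\chi$. Formula (3.7) below also shows that $\chi$ can be found by maximizing a concave function of one variable.

**PROPOSITION 3.3.** *For every nonsingular $A$, every $z$ in the domain of $\phi$, and every matrix $Z$ with $n$ rows,*

$$
\frac{\kappa(A)}2\le\frac{\kappa(A)^2}{\kappa(A)+1}\le\chi^2\le\kappa(A)^2, \tag{3.4}
$$

$$
\phi(z)\le\chi^2(1+z),\qquad\phi(2)\ge\chi^2, \tag{3.5}
$$

$$
\frac{\|Z\|_F^2}{\chi^2}\le\frac{\|AZ\|_F^2}{\|A\|^2}+\frac{|\operatorname{tr}(Z^TAZ)|}{\|A\|}, \tag{3.6}
$$

$$
\frac{\|A\|^2}{\chi^2}=\max_{|\mu|\le\|A\|/2}\{\sigma_n(A+\mu I)^2-\mu^2\}. \tag{3.7}
$$

*Proof.* We may take $\|A\|=1$. The expression in (1.5) is always at least $\kappa(A)^{-2}$. For a right singular vector belonging to $\sigma_n(A)$ it is at most $\kappa(A)^{-2}+\kappa(A)^{-1}$. This proves (3.4).

The substitution $v=Mf/\|Mf\|$ turns (1.5) into

$$
\chi^2=\max_{\|f\|=1}\frac{\|Mf\|^2}{1+|f^TMf|}, \tag{3.8}
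$$

which gives the first part of (3.5). For the second part, let $f_*$ attain this maximum, let $f_0$ be a unit vector with $\|Mf_0\|=1$, and put $w=1/(1+|f_*^TMf_*|)$. The matrix $Y=[\sqrt w\,f_*,\ \sqrt{1-w}\,f_0]$ satisfies

$$
\|Y\|_F=1,\qquad\|MY\|_F^2\ge\chi^2,\qquad|\operatorname{tr}(Y^TMY)|\le2 .
$$

Lemma 3.1 now gives $\phi(2)\ge\chi^2$.

For $Z\neq0$, inequality (3.6) follows from (3.8) and Lemma 3.1 with $Y=AZ/\|AZ\|_F$.

Let $W=ZZ^T$ range over the symmetric positive semidefinite matrices of unit trace. Then (1.5) and (3.6) say that

$$
\chi^{-2}=\min_W\ \max_{|\mu|\le1/2}\operatorname{tr}\big(W[A^TA+\mu(A+A^T)]\big).
$$

The function is affine in each variable, and both sets are compact and convex. By the minimax theorem we may interchange the two operations. The minimum over $W$ is the smallest eigenvalue of $(A+\mu I)^T(A+\mu I)-\mu^2I$, which proves (3.7). $\square$

## 4. Stagnation of GMRES

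The factor $k$ in Theorem 3.2 arose from using the Frobenius norm. The following modification of the cyclic example in [17, section 4] shows that it is needed for the 2-norm as well.

Let $0<a<1$ and $\bar a=(1-a^2)^{1/2}$. Define an orthogonal matrix $Q$ and a linear system by

$$
Q=[\,ae_1+\bar ae_2,\ e_3,\dots,e_n,\ \pm(\bar ae_1-ae_2)\,],\qquad A=Q-aI,\qquad b=e_1,
$$

with the sign chosen so that $\det Q=-1$. Then $-1$ is an eigenvalue of $Q$, so the nonsingular normal matrix $A$ has $\|A\|=1+a$. Taking $v=e_1$ in (1.5) and $\mu=a$ in (3.7) gives

$$
\chi=\frac{1+a}{\bar a}=\Big\{\frac{1+a}{1-a}\Big\}^{1/2}.
$$

This can be any number greater than 1.

We have $Ae_1=\bar ae_2$, and $Ae_j=e_{j+1}-ae_j$ for $2\le j<n$. With $x_0=0$ it follows that $V_k=[e_1,\dots,e_k]$, $x_k=0$, and $\beta_k=1$ for all $k<n$. The same relations give $e_1^TA^{-1}e_{j+1}=a^{j-1}/\bar a$, so the first row of $H^\dagger$ is $(0,1,a,\dots,a^{k-1})/\bar a$.

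With the norm scaling $\kappa_k\ge\|A\|\,\|H^\dagger\|$. Therefore

$$
\kappa_k\beta_k\ge\chi\,\{1+a^2+\dots+a^{2k-2}\}^{1/2}\ge\tfrac13\,\chi\min\{\sqrt k,\chi\},\qquad k<n. \tag{4.1}
$$

For the last step we used $(1-a^{2k})/\bar a^2\ge(1-e^{-1})\min\{k,\bar a^{-2}\}$ and $\bar a^{-2}\ge\chi^2/4$. For fixed $k$ and $a\to1$, the middle expression in (4.1) is asymptotic to $\sqrt k\,\chi$.

## 5. Backward error theorem

We can now state the main result. The lower bounds are those of [17]. The upper bounds are the new part.

**THEOREM 5.1.** *Let $A$ be real and nonsingular, let GMRES be carried out in exact arithmetic, and let $k\ge1$ with $r_k\ne0$. For any $x_0$, any $\gamma>0$, and any positive diagonal $D_k$, with $\sigma_1=\|C_k\|$ and $\psi_k$ as in (3.2),*

$$
\begin{aligned}
\sigma_1\frac{\{\gamma^{-2}+\|D_k^{-1}y_k\|^2\}^{1/2}}{\|b\|+\|A\|\,\|x_k\|}
&\le\kappa_k\beta_k\\
&\le\sigma_1\frac{\{\gamma^{-2}+\|D_k^{-1}y_k\|^2+\psi_k\|D_k^{-1}\|^2\|r_k\|^2/\|A\|^2\}^{1/2}}{\|b\|+\|A\|\,\|x_k\|}.
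\end{aligned} \tag{5.1}
$$

*For the norm scaling (1.3) we have $z_k\le(1-\beta_k)/(k\beta_k)$, and*

$$
\frac1{\sqrt2}\le\kappa_k\beta_k\le\sqrt2\,\{1+\beta_k^2\psi_k\}^{1/2}\le\sqrt2\,\{1+k\beta_k\chi^2\}^{1/2}. \tag{5.2}
$$

*Proof.* By (2.1), $C_k$ has the same singular values as $R\operatorname{diag}(\gamma,D_k)$. By (2.2) the inverse of this matrix is $X_1+X_2$, where

$$
X_1=\frac1{\|r_k\|^2}\begin{bmatrix}\gamma^{-1}\\-D_k^{-1}y_k\end{bmatrix}s^T,\qquad
X_2=\begin{bmatrix}0\\D_k^{-1}H^\dagger\end{bmatrix},\qquad X_2X_1^T=0 .
$$

Hence

$$
\|X_1\|^2\le\sigma_{k+1}(C_k)^{-2}\le\|X_1\|^2+\|X_2\|^2 .
$$

Here $\|X_1\|^2=(\gamma^{-2}+\|D_k^{-1}y_k\|^2)/\|r_k\|^2$, while $\|X_2\|^2\le\|D_k^{-1}\|^2\psi_k/\|A\|^2$ by Theorem 3.2. Multiplying by $\sigma_1^2\beta_k^2$ proves (5.1).

For the norm scaling, $\|y_k\|=\|x_k\|$. The first column of $C_k$ has norm 1 and the remaining block has norm at most 1, so $1\le\sigma_1\le\sqrt2$. Also $1/\sqrt2\le\beta_k\|X_1\|\le1$. This gives the lower bound in (5.2), and

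$$
\kappa_k\beta_k\le\sqrt2\,\{1+\beta_k^2\|A\|^2\|H^\dagger\|^2\}^{1/2}. \tag{5.3}
$$

The middle inequality of (5.2) now follows from (3.2).

Since $\|r_k\|\le\|r_{k-1}\|\le\|b\|$, we have $\beta_k\le1$ and

$$
kz_k\le\frac{\|A\|\,\|x_k\|}{\|r_k\|}=\frac1{\beta_k}-\frac{\|b\|}{\|r_k\|}\le\frac1{\beta_k}-1 .
$$

Finally, (3.5) gives

$$
\beta_k^2\psi_k\le\chi^2\beta_k^2(k+kz_k)\le\chi^2\beta_k(k\beta_k+1-\beta_k)\le k\beta_k\chi^2.\qquad\square
$$

The middle bound in (5.2) is never weaker than (1.4). Since $\psi_k\le\kappa(A)^2\le4\chi^4$, the theorem shows that $\kappa_k\beta_k=O(\chi\min\{\sqrt k,\chi\})$. By (4.1) this order is attained for every $k$ and every value $\chi>1$.

That establishes sharpness for specially constructed matrices. The next theorem shows that, apart from a factor $O(\sqrt k)$, the bounds are sharp for each individual matrix.

**THEOREM 5.2.** *Let $A$ be real and nonsingular, and use exact arithmetic and the norm scaling.*

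(i) *Let $0<\tau\le1$ and $\tau^2\phi(1/\tau)\ge2$. For all $b$ and $k$,*

$$
\beta_k\ge\tau\quad\text{implies}\quad\kappa_k\le\{(2k+1)\,\phi(1/\tau)\}^{1/2}.
$$

*Moreover, there is a $b$ for which $\beta_1\ge\tau/3$ and $\kappa_1\ge\phi(1/\tau)^{1/2}$.*

(ii) *If $\chi>2$, there is a $b$ for which $r_1\neq 0$ and $\kappa_1\beta_1\ge(\chi^2-4)^{1/2}/3$.*

*Proof.* If $\beta_k\ge\tau$, then $z_k\le1/\tau$, and (5.2) gives

$$
\kappa_k^2\le2\tau^{-2}+2k\phi(1/\tau). \tag{5.4}
$$

This proves the implication in (i).

For the lower bounds take $\|A\|=1$. Let $z\ge1$ satisfy $\phi(z)>z^2$, and let $f$ attain $\phi(z)$. Put $N=\|Mf\|=\phi(z)^{1/2}$ and $b=Mf/N$. Then $\|b\|=1$ and $Ab=f/N$, so

$$
y_1=\frac{b^TAb}{\|Ab\|^2}=f^TMf,\qquad|y_1|\le z,\qquad\|r_1\|^2=1-\frac{y_1^2}{N^2}>0 .
$$

The columns of $C_1$ have norms $1$ and $1/N$. Hence

$$
\kappa_1\ge N,\qquad\beta_1\ge\frac{(1-z^2/N^2)^{1/2}}{1+z}.
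$$

The choice $z=1/\tau$ completes (i). The choice $z=2$, together with $\phi(2)\ge\chi^2$, gives (ii). $\square$

Part (i) says how ill-conditioned $C_k$ can become before a tolerance $\tau$ is met. For the tolerances it excludes, (5.4) gives $\kappa_k\le(4k+2)^{1/2}/\tau$ whenever $\beta_k\ge\tau$. Up to the factor in $k$, this is the behavior predicted in [17].

The assumption behind (1.2) does not rule out the large products in (ii). For $k=1$ it says $b^TAb\ne0$, and unless $A$ is skew-symmetric this can be arranged by an arbitrarily small change of $b$.

It was also suggested in [17, section 5] that the GMRES backward error is close to the least possible one,

$$
\beta_k^{\rm opt}\equiv\inf\{\beta(u):u\in\mathcal K_k\}.
$$

Methods which minimize a backward error directly are studied in [12, 6]. With the norm scaling, $\sigma_{k+1}(C_k)$ is the infimum of $\|b-Au\|/\{\|b\|^2+\|A\|^2\|u\|^2\}^{1/2}$ over $u\in\mathcal K_k$. Thus $\sigma_{k+1}(C_k)/\sqrt2\le\beta_k^{\rm opt}\le\sigma_{k+1}(C_k)$, and

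$$
\frac{\kappa_k\beta_k}{\sqrt2}\le\frac{\beta_k}{\beta_k^{\rm opt}}\le\sqrt2\,\kappa_k\beta_k .
$$

Theorems 5.1 and 5.2 therefore also determine, to within $O(\sqrt k)$, how far from optimal GMRES can be during its first $k$ steps.

## 6. Other scalings and special matrices

Take $x_0=0$ and scale the columns of $C_k$ to unit length, which nearly minimizes $\kappa_k$. Then $\gamma^{-1}=\|b\|$, $\|D_k^{-1}\|\le\|A\|$, and $\sigma_1\le\sqrt{k+1}$. The upper bounds in (5.2) therefore hold with $\sqrt{k+1}$ in place of $\sqrt2$.

This scaling removes the large product at the first step, so one might hope that a good scaling always restores $\kappa_k\beta_k=O(1)$. However, appending a single eigenvalue to $A$ defeats all scalings at once.

**PROPOSITION 6.1.** *Let $\|A\|=1$ and $\chi(A)\ge4$, and put $\hat A=\operatorname{diag}(A,2)$. Then $\chi(\hat A)\le2\chi(A)$. Moreover, there is a $b$ such that GMRES for $\hat Ax=b$ with $x_0=0$ satisfies $\kappa_2\beta_2\ge\chi(A)/40$ for every $\gamma$ and $D_2$.*

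*Proof.* Let $\mu$ attain (3.7) for $A$. Since $|\mu|\le1/2$, we have $(2+\mu)^2-\mu^2\ge2\ge\chi(A)^{-2}$. Using the same $\mu$ in (3.7) for $\hat A$ proves the first claim.

Let $f$ attain $\phi(2)$ for $A$, and put $v=Mf/\|Mf\|$ and $a=\|Av\|$. Then $a\le1/\chi(A)\le1/4$ and $|v^TAv|\le2a^2$. The vector $d=(2I-A)^{-1}Av$ satisfies $\|d\|\le a$ and $A(v+d)=2d$. Set

$$
b=\begin{bmatrix}v+d\\1\end{bmatrix},\qquad\tilde v=b-\tfrac12\hat Ab=\begin{bmatrix}v\\0\end{bmatrix},\qquad\text{so that }\|b\|\le1.61 .
$$

Write $x_2=\alpha b+\alpha'\tilde v$ and $\xi=1-2\alpha$. Then

$$
r_2=\begin{bmatrix}v+\xi d-\alpha'Av\\ \xi\end{bmatrix}.
$$

The choice $\xi=\alpha'=0$ gives a residual of norm 1, so $|\xi|\le1$ and $|\alpha|\le1$. Orthogonality of $r_2$ to $\hat A\tilde v$ gives $|\alpha'|=|(Av)^T(v+\xi d)|/a^2\le3$. Hence $\|x_2\|\le4.61$. Also $\|r_2\|\ge(1-4a^2)^{1/2}-a\ge0.6$, so $\beta_2\ge1/20$.

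Now write $\tilde v=a_1v_1+a_2v_2$ in the Arnoldi basis. Then $a_1\ge3/(4\|b\|)$ and $\|\hat Av_1\|\ge2/\|b\|$. It follows that

$$
\|a_1\hat Av_1\|\ge\tfrac12,\qquad\|a_1\hat Av_1+a_2\hat Av_2\|=a .
$$

The sine of the angle between the last two columns of $C_2$ is thus at most $2a$, whatever the scaling. Therefore $\kappa_2\ge1/(2a)\ge\chi(A)/2$. $\square$

For symmetric matrices, where GMRES is mathematically equivalent to MINRES, $\chi$ has a closed form.

**PROPOSITION 6.2.** *Let $A$ be symmetric and nonsingular. If $A$ is definite, then $\chi^2=\kappa(A)^2/(\kappa(A)+1)$. Otherwise, let $\lambda_+$ and $-\lambda_-$ be the positive and negative eigenvalues nearest zero. Then $\chi^2=\|A\|^2/(\lambda_+\lambda_-)$.*

*Proof.* In the definite case one eigenvector minimizes both terms of (1.5).

In the indefinite case the spectrum of $M$ lies in $[-a_-,a_+]$, where $a_\pm=\|A\|/\lambda_\pm\ge1$. So $(a_+I-M)(a_-I+M)$ is positive semidefinite, and for unit $f$,

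$$
\|Mf\|^2\le a_+a_-+(a_+-a_-)f^TMf\le a_+a_-(1+|f^TMf|).
$$

Equality holds for the combination of the two extreme eigenvectors which has $f^TMf=0$. Now use (3.8). $\square$

When the symmetric part of $A$ is definite, the growth with $k$ disappears. We use the turning angle $\vartheta$ of $A$ [10], defined by

$$
\cos\vartheta=\min_{v\neq0}\frac{v^TAv}{\|v\|\,\|Av\|}.
$$

**PROPOSITION 6.3.** *Let $A_S=(A+A^T)/2$ be positive definite with smallest eigenvalue $\nu$, and let $r_k\ne0$.*

(i) *For $D_k=I$ and any $\gamma$ and $x_0$, the bounds (1.2) hold with $(1-\delta_k^2)^{-1}$ replaced by $1+k^{-1}\tan^2\vartheta$, without further assumptions.*

(ii) *For the norm scaling, with $\Lambda=\|A_S^{-1/2}AA_S^{-1/2}\|$,*

$$
\kappa_k\beta_k\le\sqrt2\left\{1+\min\left(\frac{\tan^2\vartheta}{k},\ \ \frac{\beta_k\|A\|}{\nu},\ \ \frac{\Lambda^2\|A\|\,\|x\|}{\|b\|+\|A\|\,\|x_k\|}\right)\right\}^{1/2}. \tag{6.1}
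$$

*Proof.* For unit $f$ put $v=Mf$, so that $Av=\|A\|f$. Then

$$
f^TMf\ge\|Mf\|\cos\vartheta,\qquad f^TMf\ge\nu\|Mf\|^2/\|A\| .
$$

Hence $\phi(z)\le z^2/\cos^2\vartheta$ and $\phi(z)\le z\|A\|/\nu$. Also

$$
\|r_k\|\le\min_\alpha\|r_{k-1}-\alpha Ar_{k-1}\|\le\|r_{k-1}\|\sin\vartheta .
$$

The first estimate for $\phi$ therefore gives $\psi_k\|r_k\|^2/\|A\|^2\le k^{-1}\|y_k\|^2\tan^2\vartheta$. With Theorem 5.1 this proves (i) and the first bound in (6.1). The second estimate for $\phi$, with $kz_k\le1/\beta_k$, gives the second bound.

For the third bound, let $f_1,\dots,f_k$ be an orthonormal basis of $A\mathcal K_k$. The vector $f_{k+1}=r_k/\|r_k\|$ completes it to an orthonormal basis of $\mathcal K_{k+1}$. Put $g_{ij}=f_i^TA^{-1}f_j$. The inequality $(u^TAw)^2\le\Lambda^2(u^TAu)(w^TAw)$ gives $g_{ij}^2\le\Lambda^2g_{ii}g_{jj}$.

By (2.3), (3.3), and $A^{-1}r_k=x-x_k$,

$$
\sum_{j\le k}g_{jj}=t=\frac{r_k^Tx_k}{\|r_k\|^2},\qquad\sum_{i\le k+1}g_{ii}=\frac{r_k^Tx}{\|r_k\|^2}.
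$$

Since $A^{-1}f_j\in\mathcal K_{k+1}$ for $j\le k$,

$$
\|H^\dagger\|_F^2=\sum_{j\le k}\|A^{-1}f_j\|^2=\sum_{i\le k+1}\sum_{j\le k}g_{ij}^2\le\frac{\Lambda^2\|x\|\,\|x_k\|}{\|r_k\|^2}.
$$

Insert this in (5.3). $\square$

The last bound in (6.1) helps to explain why small products are so often seen. If $\Lambda$ is modest, then $\kappa_k\beta_k=O(1)$ as soon as $\|b\|+\|A\|\,\|x_k\|$ is comparable with $\|A\|\,\|x\|$, however large $\kappa(A)$ may be.

For symmetric positive definite $A$ we have $\Lambda=1$ and $\|A\|/\nu=\kappa(A)$. The Kantorovich inequality gives $\tan^2\vartheta=(\kappa(A)-1)^2/(4\kappa(A))$. We now show that the factor in (i) is then asymptotically best possible for each fixed $k$.

Fix distinct $\lambda_1,\dots,\lambda_k\in(0,1]$, the largest being 1, and put $\Sigma=\sum_i\lambda_i^{-1}$. Let $A=\operatorname{diag}(\lambda,\lambda_1,\dots,\lambda_k)$ with $\lambda\downarrow0$. Let $L_0,\dots,L_k$ be the values at zero of the Lagrange polynomials for these $k+1$ nodes. Then $L_0=1+\Sigma\lambda+O(\lambda^2)$, and $0\neq L_i=O(\lambda)$ for $i\ge1$. Choose $\eta>0$ so that $\sum_{i\ge1}L_i^2/\eta^2=\Sigma\lambda$, which makes $\eta=O(\lambda^{1/2})$. Set $x_0=0$ and

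$$
b=(1,\eta,\dots,\eta)^T,\qquad p=(L_0,L_1/\eta,\dots,L_k/\eta)^T .
$$

Interpolation gives $p^Tb=1$ and $p^TA^jb=0$ for $1\le j\le k$. So $r_k=p/\|p\|^2$, where $\|p\|^2=1+3\Sigma\lambda+O(\lambda^2)$. It follows that $\|r_k\|\to1$ and $x_k=A^{-1}(b-r_k)\to2\Sigma e_1$.

The projection $f$ of $e_1$ onto $A\mathcal K_k=p^\perp$ has $e_1^Tf=\|f\|^2=\Sigma\lambda/\|p\|^2$. Hence

$$
\|H^\dagger\|^2\ge\frac{\|A^{-1}f\|^2}{\|f\|^2}\ge\frac{\|f\|^2}{\lambda^2}=(1-o(1))\,\Sigma\,\kappa(A).
$$

Any factor which can replace $(1-\delta_k^2)^{-1}$ in (1.2) for all $\gamma$ must be at least $\|r_k\|^2\|H^\dagger\|^2/\|y_k\|^2$, as we see by letting $\gamma\to\infty$. Here this is at least $(1-o(1))\kappa(A)/(4\Sigma)$, and $\Sigma$ can be taken as close to $k$ as we like. With the norm scaling, the same example gives $\kappa_k\beta_k\ge(1-o(1))\{\Sigma\kappa(A)\}^{1/2}/(1+2\Sigma)$.

## 7. Finite precision results

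We now consider MGS GMRES with $x_0=0$ in floating point arithmetic with unit roundoff $\epsilon$. The least squares problem is solved by Givens rotations. We assume that there is no underflow, overflow, or division by zero.

In this section $V_j$ and $R=[\rho_0e_1,H]$ are the computed matrices, and $\hat y$ and $\hat x_k$ are the computed vectors at step $k$. Put

$$
\ell_k\equiv\|I-V_{k+1}^TV_{k+1}\|_F,\qquad\hat\beta_k\equiv\frac{\|b-A\hat x_k\|}{\|b\|+\|A\|\,\|\hat x_k\|},\qquad\hat w\equiv\begin{bmatrix}1\\-\hat y\end{bmatrix}.
$$

Let $U$ be the upper triangular matrix with $U+U^T=V_{k+1}^TV_{k+1}-I$.

We use the standard local error bounds; see [1], [11, Chapters 19 and 20], and [15]. They hold column by column, so in the analysis we may normalize to $\|A\|=\|b\|=1$. There is an absolute constant $c_0$ such that, if $\tilde\epsilon\equiv c_0n^2\epsilon\le1/50$ and $k\le n$, then

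$$
[b,AV_k]=V_{k+1}R+F,\qquad\|F\|\le\tilde\epsilon,\qquad\big|\,\|v_j\|^2-1\big|\le\tilde\epsilon, \tag{7.1}
$$

$$
\|UR\|_F\le\tilde\epsilon, \tag{7.2}
$$

$$
\hat y\ \text{ minimizes }\ \Big\|(R+\Delta R)\begin{bmatrix}1\\-y\end{bmatrix}\Big\|\ \text{ for some }\Delta R\text{ with }\|\Delta R\|\le\tilde\epsilon, \tag{7.3}
$$

$$
\|\hat x_k-V_k\hat y\|\le\tilde\epsilon\|\hat y\|. \tag{7.4}
$$

None of these requires $V_{k+1}$ to be nearly orthonormal. Relation (7.2) is Björck's observation [1]. After $v_i$ has been removed from the computed $Av_j$, the remainder is orthogonal to $v_i$ up to $O(n\epsilon)$, and it equals $\sum_{l>i}h_{lj}v_l$ up to $O(k\epsilon)$. Each element of $UR$ is therefore $O(n\epsilon)$.

We need one consequence of (7.3). Suppose $H$ has full column rank. Let $y$ and $s$ be the exact least squares solution and residual for the computed $R$, and put $N=\|H^\dagger\|$ and $\hat s=(R+\Delta R)\hat w$. The normal equations for (7.3) give $\|H^T\hat s\|\le\tilde\epsilon\|\hat s\|$. Since $y-\hat y=H^\dagger R\hat w$ and $s=(I-HH^\dagger)R\hat w$, we obtain

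$$
\|y-\hat y\|\le\tilde\epsilon N^2\|\hat s\|+\tilde\epsilon N\|\hat w\|,\qquad\|s-\hat s\|\le\tilde\epsilon N\|\hat s\|+\tilde\epsilon\|\hat w\|. \tag{7.5}
$$

**THEOREM 7.1.** *In the setting above, let $A$ be nonsingular with $\tilde\epsilon\chi^2\le1/100$. At every step $k\geq 1$ with $\ell_{k-1}\le1/2$,*

$$
\ell_k\,\hat\beta_k\le64\,\tilde\epsilon\,\{1+\chi^2(\hat\beta_k+k\hat\beta_k^2)\}^{1/2}. \tag{7.6}
$$

*Proof.* By (3.4), $\tilde\epsilon\le1/50$. The squared singular values of $V_k$ lie in $[1/2,3/2]$. Hence $k\le n$, and (7.1) gives $\|V_{k+1}\|\le1.6$ and $\ell_k\le2$. So (7.6) is immediate if $\hat\beta_k\le32\tilde\epsilon$. From now on we assume $\hat\beta_k>32\tilde\epsilon$.

We first pass from the computed iterate to the exact least squares solution for $R$. From (7.1) and $\kappa(A)\le2\chi^2$,

$$
1.6\,\sigma_k(H)\ge\frac{1}{2\sqrt2\,\chi^2}-\tilde\epsilon .
$$

Thus $N\le5\chi^2$ and $\tilde\epsilon N\le1/20$. By (7.1), (7.3), and (7.4),

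$$
\|b-A\hat x_k\|\le2\|\hat s\|+4\tilde\epsilon\|\hat w\|,\qquad\|\hat w\|\le2(1+\|\hat x_k\|).
$$

Hence $\hat\beta_k\le4\|\hat s\|/\|\hat w\|+8\tilde\epsilon$, and so

$$
\|\hat s\|/\|\hat w\|\ge3\hat\beta_k/16>6\tilde\epsilon .
$$

Now (7.5) gives $\|s\|\ge\frac34\|\hat s\|>0$, and

$$
m\equiv\frac{(1+\|y\|^2)^{1/2}}{\|s\|}\le\frac43\left(\frac{1.05\,\|\hat w\|}{\|\hat s\|}+\tilde\epsilon N^2\right)\le\frac8{\hat\beta_k}+2\tilde\epsilon N^2. \tag{7.7}
$$

In particular $R$ is nonsingular, so Lemma 2.1 applies. Together with (7.2) it yields

$$
|t|\le m,\qquad\ell_k\le2\|U\|_F\le2\tilde\epsilon\|R^{-1}\|\le2\tilde\epsilon(m+N). \tag{7.8}
$$

Put $N_F=\|H^\dagger\|_F$, and suppose first that $N_F\le m$. Then $2\tilde\epsilon N^2\le m/10$, so (7.7) gives $m\le9/\hat\beta_k$. By (7.8), $\ell_k\hat\beta_k\le36\tilde\epsilon$, and (7.6) holds.

Suppose instead that $N_F>m$, so that $\ell_k\le4\tilde\epsilon N_F$. We apply (3.6) to $Z=V_kH^\dagger$. If $F'$ denotes the last $k$ columns of $F$, then

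$$
AZ=V_{k+1}HH^\dagger+F'H^\dagger,\qquad\|Z\|_F^2\ge\tfrac12N_F^2,\qquad\|AZ\|_F\le(1.6+\tilde\epsilon N)\sqrt k\le2\sqrt k .
$$

Moreover,

$$
\operatorname{tr}(Z^TAZ)=t+\operatorname{tr}\big((JH^\dagger)^T(V_{k+1}^TV_{k+1}-I)HH^\dagger\big)+\operatorname{tr}(Z^TF'H^\dagger).
$$

By (7.7) and (7.8),

$$
|\operatorname{tr}(Z^TAZ)|\le m+\ell_kN_F+2\tilde\epsilon N_F^2\le8/\hat\beta_k+8\tilde\epsilon N_F^2 .
$$

Inequality (3.6) becomes

$$
\tfrac12N_F^2\le\chi^2(4k+8/\hat\beta_k)+0.08\,N_F^2 .
$$

Hence $N_F^2\le20\chi^2(k+1/\hat\beta_k)$. Inserting this in $\ell_k\le4\tilde\epsilon N_F$ proves (7.6). $\square$

A large condition number only permits a loss of orthogonality. The next example shows that the loss really occurs, with ordinary rounding.

**THEOREM 7.2.** *There are absolute constants $c,C>0$ with the following property. Use binary arithmetic with rounding to nearest, and compute norms as square roots of inner products. Let $\eta$ and $h$ be powers of 2 with*

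$$
\epsilon/16<\eta^2\le\epsilon/4,\qquad C\sqrt\epsilon\le h\le1/C .
$$

*For $a\in\{0,1\}$ put*

$$
A=\begin{bmatrix}1&1&\eta&0\\1&1+2h^2&0&h\\ \eta&0&2&0\\0&h&0&a\end{bmatrix},\qquad b=e_1 .
$$

*Then $\chi(A)$ is of order $1/h$, and MGS GMRES with $x_0=0$ gives*

$$
\ell_2\,\hat\beta_2\ge c\,\epsilon\,\chi(A).
$$

*For $a=1$ the matrix is positive definite and $\kappa(A)$ is of order $h^{-2}$. For $a=0$ it is indefinite and $\kappa(A)$ is of order $h^{-1}$.*

*Proof.* We take $C$ sufficiently large throughout. Eliminating the first and third variables is a congruence with bounded condition number. The pivot block is positive definite and well conditioned, and the Schur complement is

$$
\begin{bmatrix}d&h\\h&a\end{bmatrix},\qquad d=2h^2-\frac{\eta^2}{2-\eta^2}\in[1.5h^2,\,2h^2].
$$

For $a=1$ its eigenvalues are positive, of orders $1$ and $h^2$. For $a=0$ they have opposite signs and are both of order $h$. A congruence with bounded condition number preserves these signs and orders. With Proposition 6.2, this proves the statements about $\kappa(A)$ and $\chi(A)$.

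All the data are floating point numbers, and we follow the computation directly. The first step gives $v_1=e_1$, $h_{11}=1$, and the remainder $(0,1,\eta,0)^T$. Since $1+\eta^2$ rounds to 1, we get $h_{21}=1$ and $v_2=(0,1,\eta,0)^T$.

The computed $Av_2$ is $(1,\,1+2h^2,\,2\eta,\,h)^T$, so $h_{12}=1$. The next inner product is $1+2h^2+2\eta^2$, which rounds to $h_{22}=1+2h^2$. The remainder $(0,\,0,\,(1-2h^2)\eta,\,h)^T$ is formed exactly, and its computed norm $h_{32}$ lies in $[h,2h]$. Therefore

$$
\ell_2\ge v_2^Tv_3\ge\frac{\eta^2}{4h}\ge\frac{\epsilon}{64h}.
$$

It remains to show that $\hat\beta_2$ is not small. The computed Hessenberg matrix is

$$
H=\begin{bmatrix}1&1\\1&1+2h^2\\0&h_{32}\end{bmatrix}.
$$

The elements $\xi_1,\xi_2$ of the exact least squares solution $y$ satisfy

$$
\xi_2=-\frac{h^2}{2h^4+h_{32}^2}\in[-1,0],\qquad\xi_1+\xi_2=\tfrac12-h^2\xi_2 ,
$$

so $\|y\|\le3$. The first and third rows of $H$ show that $N=O(1/h)$, and (7.3) gives $\|\hat s\|\le2$. By (7.5),

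$$
\|y-\hat y\|\le O(\epsilon/h^2)+O(\epsilon/h)(1+\|\hat y\|).
$$

For large $C$ this yields $\|\hat y\|\le4$, and hence $\|\hat x_2\|\le5$.

The vector $q=(1,-1,0,0)^T$ has $q^Tb=1$ and $\|Aq\|\le2h$. Thus

$$
\|b-A\hat x_2\|\ge(1-10h)/\sqrt2\ge\tfrac12 .
$$

Since $\|A\|\le3$, we conclude that $\hat\beta_2\ge1/32$. So $\ell_2\hat\beta_2\ge\epsilon/(2048h)$. $\square$

For large $C$ these matrices satisfy the hypotheses of Theorem 7.1, so the dependence on $\chi$ in (7.6) cannot be improved. With $h$ of order $\sqrt\epsilon$, the product $\ell_2\hat\beta_2$ is of order $\sqrt\epsilon$ rather than $\epsilon$. For $a=0$ this happens with $\kappa(A)$ only of order $\epsilon^{-1/2}$, which is far from numerical singularity.

The example does not conflict with the backward stability proved in [15], which concerns the step at which orthogonality is essentially gone.

## 8. Conclusion

The inverse relationship between conditioning and backward error in GMRES can fail before convergence, and the extent of the failure can be read from $A$. In exact arithmetic with the norm scaling, and for $A$ not a multiple of $I$, the supremum of the product over all right-hand sides and the first $k$ steps lies between constant multiples of $\chi(A)$ and $\sqrt k\,\chi(A)$. Both ends of this range occur: the lower for symmetric positive definite matrices, and the upper for the matrices of section 4.

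The same number bounds the product of loss of orthogonality and backward error in MGS GMRES, under the hypotheses of Theorem 7.1, and it cannot be omitted there.

Two questions remain. We have not located the worst case within the factor $\sqrt k$ for an arbitrary individual matrix. The finite precision theorem also does not cover matrices with $\tilde\epsilon\chi^2>1/100$.
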